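# Treatment-Based Sampling from Overlapping Strata: Minimax Designs and the Worst-Case Cost of Sampling in Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample stratified by treatment and covariates generally does not identify an average treatment effect when the population shares are uncertain. Overlapping strata can restore identification, and we study how to sample from them in finite samples. The model has finitely many treatment–covariate cells, each of which can be sampled, and an arbitrary list of further strata. We assume unconfoundedness, known bounds on effects and variances, no dominant covariate value, and shares known up to a fixed factor $\Gamma\ge2$.

Among sequential designs that do not look at outcomes, a convex program determines the shortest fixed-length confidence interval, up to constants depending only on $\Gamma$. A random walk across the strata attains this length. Looking at outcomes gains at most a factor of order the square root of the logarithm of the number of strata.

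If the $n$ observations must be collected in $k$ waves, the worst-case loss of precision for outcome-blind designs at a fixed confidence level is $(n/k)^{1/2-o(1)}$. The lower bound persists when the waves may use earlier outcomes. A method that is optimal up to a constant for every problem therefore needs order $n$ waves.

**Key words.** Treatment-Based Sampling; Overlapping Strata; Optimal Sampling Designs; Minimax Inference; Batched Designs; Simulated Tempering

## 1. Introduction

Program evaluations often draw participants and nonparticipants from separate lists, in proportions chosen by the researcher. Turning such a sample into an average effect requires the population share of each list, and these shares are seldom known (Heckman and Todd, 2009).

Song and Yu (2022) give confidence sets that are valid over a plausible range of shares. They also derive the most efficient allocation at a given share vector. A gap remains between these results. The allocation treats the shares as known, while the confidence sets generally do not shrink to a point, because disjoint strata say nothing about their own sizes.

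Overlapping strata do carry this information. Suppose one list covers welfare recipients and another covers the residents of a region. The frequency with which each list yields members of the other reveals their relative size. This paper asks how to sample from an arbitrary collection of such lists. As in Song and Yu, the shares lie in a known range, which we take to be within a fixed factor of a benchmark. We assume unconfoundedness given a discrete covariate with no dominant value, and known bounds on effects and variances. Each treatment–covariate cell can also be sampled on its own.

The first result determines the minimax precision up to constants. It holds for every list of strata, every sample size, and every confidence level of at least $7/8$. The cells may far outnumber the observations, and propensity scores may be arbitrarily small. The result concerns designs that react to the treatment status and covariates of earlier units but not to their outcomes, as when earnings are measured long after enrollment. We also bound the gain from reacting to outcomes.

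The optimal design is fully sequential, since each unit determines where the next is drawn. Surveys are usually fielded in a few waves, and in regular problems a pilot and a main wave suffice asymptotically (Hahn, Hirano and Karlan, 2011). Our second result shows that no uniform statement of this kind holds here. With $k$ waves the minimax error can be larger by $(n/k)^{1/2-\varepsilon}$, and the exponent $1/2$ is sharp. In the worst case, $n$ observations in $k$ waves are worth little more than $k$ observations taken one at a time.

Several literatures bear on these results. Optimal allocation with known shares goes back to Neyman (1934). Armstrong (2022) gives asymptotic bounds for adaptive experiments. Harding, Singh and Kandasamy (2026) find minimax plans for biased sources whose group compositions, and that of the target, are known. Cosslett (1981), Vardi (1985) and Gill, Vardi and Wellner (1988) study estimation from a fixed number of overlapping samples with unknown shares. Lee, Santana-Gijzen and Weare (2026) give error bounds for the related umbrella sampling method. Our sampling model restricts the conditional sampling model of Canonne, Ron and Servedio (2015) and Chakraborty et al. (2016) to a given list of sets. Fotakis, Kalavasis and Tzamos (2022) use approximate shares to speed up a Markov chain on such a list, with guarantees that depend on the number of cells and a spectral gap. To our knowledge, neither the minimax precision for a general list nor the cost of waves has been determined.

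We borrow several tools. The walk is a form of simulated tempering (Marinari and Parisi, 1992; Geyer and Thompson, 1995), and its analysis uses the variance bound of Kipnis and Varadhan (1986). The duality behind the design is in the tradition of Elfving (1952) and Sun, Boyd, Xiao and Diaconis (2006). Hiding information along a chain is familiar from parallel optimization (Nemirovski, 1994). Anari, Gao and Rubinstein (2024) prove lower bounds on rounds for sampling with a different, counting, oracle.

Section 2 presents the model, the minimax bound and the design. Section 3 treats waves. Section 4 evaluates the bound for common stratifications, and Section 5 concludes. The proofs are in the Supplemental Note.

## 2. Optimal Sampling from Overlapping Strata

### 2.1. Sampling Designs and Population Shares

Let $D\in\{0,1\}$ be the treatment, $W$ a covariate in a finite set $\mathcal W$, and $Y=Y_D$ the observed outcome. A ***cell*** is a pair $c=(d,w)$ in $\mathcal C=\{0,1\}\times\mathcal W$. Its population share is $p_c>0$, and $p(S)=\sum_{c\in S}p_c$. Put $\tau_w=\mathbf E[Y_1-Y_0\mid W=w]$. Any quantity indexed by $w$ is also regarded as a function of the cell.

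For a nonempty ***target group*** $R\subseteq\mathcal C$, the parameter is
$$\tau_R=\sum_{c\in R}p_c\tau_c\big/p(R).$$
Under Condition 1 below, $R=\mathcal C$ gives the average treatment effect, and $R=\{1\}\times\mathcal W$ gives the effect on the treated.

**Condition 1.** $(Y_0,Y_1)$ is independent of $D$ given $W$. For known $b_w,\sigma_w\ge0$, we have $|\tau_w|\le b_w$ and $\operatorname{Var}(Y_d\mid W=w)\le\sigma_w^2$.

**Condition 2.** For a known positive ***benchmark*** $p^\circ$ and a known $\Gamma$, we have $p_c/p_c^\circ\le\Gamma\,p_{c'}/p^\circ_{c'}$ for all cells $c,c'$.

Only ratios of shares matter, so we rescale to have $p(R)=p^\circ(R)=1$. Then $\Gamma^{-1}\le p_c/p_c^\circ\le\Gamma$.

The researcher has a list $\mathcal S$ of nonempty subsets of $\mathcal C$, called ***strata***. A draw from $S\in\mathcal S$ returns an independent copy of $(Y,D,W)$ conditional on $(D,W)\in S$. We call $(\mathcal W,\mathcal S,R,p^\circ,b,\sigma)$ a ***problem***. The confidence level is $1-\alpha$.

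**Assumption 2.1.** (i) Every single cell is a stratum. (ii) No covariate value carries more than half of the benchmark mass of $R$. (iii) $\Gamma\ge2$ and $0<\alpha\le1/8$.

A ***design*** chooses strata one after another, possibly at random. It is ***outcome-blind*** if its choices depend on earlier draws only through their strata and cells. A design ***with feedback*** may also use earlier outcomes. Estimators may always use all the data.

Let $r_n$ be the infimum of those $r$ for which some outcome-blind design with at most $n$ draws, and some estimator $\hat\tau$, satisfy
$$P\{|\hat\tau-\tau_R|\le r\}\ge1-\alpha \tag{2.1}$$
for every population obeying Conditions 1 and 2. Define $r_n^F$ likewise for designs with feedback.

### 2.2. The Minimax Bound

Set $t=\sqrt{\log(1/\alpha)/n}$. For a map $\Phi$ from cells to a Euclidean space, let $\operatorname{Var}_S(\Phi)$ be the sum of the variances of its coordinates under $p^\circ(\cdot\mid S)$. Define
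$$H(\Phi)=\sum_{c,c'\in R}p_c^\circ p_{c'}^\circ\,b_c\,\|\Phi_c-\Phi_{c'}\|,$$
$$K(t)=\max\Big\{H(\Phi):\ \|\Phi_c\|\le1\text{ for all }c,\ \ \operatorname{Var}_S(\Phi)\le t^2\text{ for all }S\in\mathcal S\Big\}, \tag{2.2}$$
$$N(t)=\sum_{c\in R}p_c^\circ\min\{b_c,t\sigma_c\},\qquad \rho(t)=N(t)+K(t).$$
In (2.2), $\Phi_c$ ranges over $\mathbf R^{|\mathcal C|}$. The objective is concave and the constraints are linear in the Gram matrix of $\Phi$, so the program is convex.

The term $N(t)$ is the cost of outcome noise under a Neyman-type allocation. The term $K(t)$ is the cost of effect heterogeneity when the shares are uncertain. It measures how much the shares can be distorted globally while the composition of each stratum barely changes.

Let $\kappa=\max\{p^\circ(S):S\in\mathcal S,\ S\subseteq R\}$ and $\Lambda=\min\{1/\kappa,\sqrt{\log|\mathcal S|}\}$. Throughout, $C$ denotes a universal constant and $C_\Gamma$ a constant depending only on $\Gamma$.

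**Theorem 2.1.** *Under Assumption 2.1, for every problem and every $n\ge1$,*

*(i)* $\ \rho(t)/C\le r_n\le C_\Gamma\,\rho(t)$*;*

*(ii)* $\ \rho(t)/(C\Lambda)\le r_n^F\le r_n$.

Thus $\rho(t)$ is also the rate with feedback whenever some stratum inside the target group holds a fixed fraction of it.

A two-point argument in the style of Donoho and Liu (1991) suggests (2.2) with real-valued $\Phi$. That value can be far too small. Take $R=\mathcal C$, $\mathcal W=\{-1,1\}^{j^2}$, equal benchmark shares and $b\equiv1$. Let the strata be the cells and all sets $\{W\in\{w,w'\}\}$ with $w,w'$ at Hamming distance at most $j$. If $j\ge t^{-2}$, then $\Phi_c=w/j$ is feasible, so $K(t)\ge1$. For a feasible real $\Phi$, the average over treatment arms changes by at most $2t$ over distance $j$. Concentration on the cube then gives $H(\Phi)\le Ct$.

### 2.3. An Optimal Design

Assume $\bar b=\sum_{c\in R}p_c^\circ b_c>0$, since otherwise $\tau_R=0$. Let $\mu_S\ge0$ be Lagrange multipliers for the variance constraints in (2.2). Define the ***design shares*** $q_S$ and associated weights by
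$$q_S=\frac{t^2\mu_S}{K(t)},\qquad \lambda_S=\frac{q_S}{p^\circ(S)},\qquad \omega_c=1_R(c)+\sum_{S\ni c}\lambda_S,\qquad \gamma_c=\frac{1_R(c)}{\omega_c}.$$
We use the convention $0/0=0$. Call a cell $c\in R$ ***active*** if $t\sigma_c\le b_c$, and put
$$\bar\sigma=\sum_{c\text{ active}}p_c^\circ\sigma_c,\qquad \ell_c=\max\Big\{1,\Big\lceil\frac{\sigma_c}{\bar\sigma\omega_c}\Big\rceil\Big\}.$$
Let $B=\lceil8\log(1/\alpha)\rceil$ and $T=\lfloor n/(84\Gamma^2B)\rfloor$. One run consists of the following steps.

(**Step 1**): Simulate a starting cell $c_1$ from $p^\circ(\cdot\mid R)$.

(**Step 2**): For $i<T$, given $c_i=c$, select each stratum $S\ni c$ with probability $\lambda_S/\omega_c$. Draw a unit from the selected stratum and let $c_{i+1}$ be its cell. With the remaining probability $\gamma_c$, set $c_{i+1}=c$.

(**Step 3**): If $c_i=(d,w)$ is active, draw $\ell_{c_i}$ units from each of the cells $(1,w)$ and $(0,w)$. Let $\Delta_i$ be the difference of their mean outcomes. If $c_i$ is not active, set $\Delta_i=0$.

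(**Step 4**): Report $\sum_{i\le T}\gamma_{c_i}\Delta_i\big/\sum_{i\le T}\gamma_{c_i}$.

A run that would exceed $n/B$ draws is abandoned and reports zero. The estimator $\hat\tau$ is the median of $B$ independent runs. If $T=0$, set $\hat\tau=0$.

**Theorem 2.2.** *Under Conditions 1–2 and Assumption 2.1, this design is outcome-blind, uses at most $n$ draws, and satisfies (2.1) with $r=C_\Gamma\rho(t)$.*

The theorem needs no mixing condition, and the strata need not be connected.

### 2.4. Additional Confounders

Song and Yu also allow a confounder $V$ that is not used for sampling. The proof of Theorem 2.2 uses a treated–control pair only as a signal with mean in $[-b_c,b_c]$ and variance at most $2\sigma_c^2$. It therefore applies to the usual doubly robust signal, as follows.

Assume unconfoundedness given $(V,W)$. For $c=(d,w)$, let $(Y,V)$ come from $c$ and $(Y',V')$ from $(1-d,w)$. Suppose that the law of $V$ has a density $f$ relative to that of $V'$, and let $m(v)=\mathbf E[Y'\mid V'=v]$. For fixed working models $\hat f$ and $\hat m$, use
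$$(2d-1)\big\{Y-\hat m(V)-\hat f(V')\,(Y'-\hat m(V'))\big\}.$$
If this signal obeys the two bounds, Theorem 2.2 holds for $\mathbf E[Y_1-Y_0\mid (D,W)\in R]$ with the additional error $\sum_{c\in R}p_c\,|\mathbf E[(\hat f-f)(\hat m-m)(V')]|$.

## 3. Sampling in Waves

A design has ***$k$ waves*** if its draws fall into $k$ consecutive groups, and the strata for each group are fixed before any draw in that group is seen. Let $r_{n,k}$ and $r^F_{n,k}$ be the analogues of $r_n$ and $r_n^F$ for such designs.

**Theorem 3.1.** *Fix $\Gamma\ge2$ and $0<\alpha\le1/8$, and let $1\le k\le n$.*

*(i) Every problem obeying Assumption 2.1 satisfies $r_{n,k}\le C_\Gamma(n/k)^{1/2}\,r_n$.*

*(ii) For each $\varepsilon>0$ there is a constant $C_*$, depending only on $(\varepsilon,\alpha,\Gamma)$, with the following property. Some problem obeying Assumption 2.1, with $R=\mathcal C$, $b\equiv1$ and equal benchmark shares, has*
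$$r_n\le C_*(k/n)^{1/2-\varepsilon}\qquad\text{and}\qquad r_{n,k}\ge r^F_{n,k}\ge1/C_*.$$

*(iii) Statement (ii) also holds with $\sigma\equiv1$, if the bound on $r_n$ is replaced by $C_*n^\varepsilon(k/n)^{1/2}$.*

Hence the supremum of $r_{n,k}/r_n$ over problems is $(n/k)^{1/2-o(1)}$ as $n/k\to\infty$. It stays bounded only if $k$ is of order $n$. By (iii), even with unit variances and bounded effects, there are sequences of problems in which sequential sampling is consistent but no design with $n^{0.99}$ waves is.

The construction has two parts. First, a covariate value is a list of $L$ mutually compatible attributes, and a stratum fixes all attributes but one. The walk needs about $L$ draws to reflect the true shares. Attributes drawn in the same wave are almost never compatible, so after $k$ waves any cell contains at most $k$ attributes that were drawn at random.

Second, the unknown sign of the average effect reaches the outcomes through a chain of $J$ hidden indices. Each link weakens the signal available to a $k$-wave design by a factor of order $k/L$. The average effect itself stays of constant size.

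## 4. Application to Common Stratifications

Let $R=\mathcal C$ and $\mathcal W=\{1,\dots,M\}$ with $M\ge2$, and give each covariate value benchmark mass $1/M$. Norms refer to this uniform distribution. Let $b^*$ be the decreasing rearrangement of $b$ on $(0,1)$. The symbol $\asymp$ denotes equality up to universal constants.

**Corollary 4.1.** *Let $t\le1$, and let $\mathcal S$ consist of the cells and the following strata.*

*(i) No others: $K(t)\asymp\|b\|_1$.*

*(ii) The whole population: $K(t)\asymp\min_f\{\|b-f\|_1+t\|f\|_2\}$.*

*(iii) All sets $\{W\in I\}$ with $I$ an interval:*
$$K(t)\le C\int_0^1b^*(u)\min\{1,t\log(e/u)\}\,du,$$
*with a matching lower bound when $b$ is monotone.*

*(iv) All nonempty sets $\{W\in U\}$: $K(t)\asymp t\|b\|_1$.*

Case (i) is the partial identification studied by Song and Yu. In the other cases $\kappa=1$, so the rates also hold with feedback. A root-$n$ bound on $K(t)$ for all $n$ requires control of a second moment of $b$ in (ii), of a $b\log b$ moment in (iii) with monotone $b$, and of a first moment in (iv).

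For example, suppose that the effect is confined to the lowest fraction $\delta$ of covariate values, where $b=1/\delta$. The sample size needed to make $K(t)$ a small constant is of order $1/\delta$ in (ii), $\log^2(e/\delta)$ in (iii), and $1$ in (iv).

## 5. Conclusion

When shares are known up to a fixed factor, one convex program gives both the attainable precision of outcome-blind sampling and a design that attains it. In the worst case, this design cannot be compressed into few waves.

Three limitations remain. The constants are not sharp. With outcome feedback and only small strata, the rate is determined only up to $\sqrt{\log|\mathcal S|}$. Finally, the problems in Theorem 3.1 have very many cells, and we do not characterize the lists for which a few waves suffice.

## References

Anari, N., R. Gao, and A. Rubinstein (2024). Parallel sampling via counting. *Proceedings of STOC*.

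Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Canonne, C., D. Ron, and R. Servedio (2015). Testing probability distributions using conditional samples. *SIAM Journal on Computing* 44, 540–616.

Chakraborty, S., E. Fischer, Y. Goldhirsh, and A. Matsliah (2016). On the power of conditional samples in distribution testing. *SIAM Journal on Computing* 45, 1261–1296.

Cosslett, S. (1981). Maximum likelihood estimator for choice-based samples. *Econometrica* 49, 1289–1316.

Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23, 255–262.

Fannes, M., B. Nachtergaele, and R. Werner (1992). Finitely correlated states on quantum spin chains. *Communications in Mathematical Physics* 144, 443–490.

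Fotakis, D., A. Kalavasis, and C. Tzamos (2022). Perfect sampling from pairwise comparisons. arXiv:2211.12868.

Geyer, C. and E. Thompson (1995). Annealing Markov chain Monte Carlo with applications to ancestral inference. *Journal of the American Statistical Association* 90, 909–920.

Gill, R., Y. Vardi, and J. Wellner (1988). Large sample theory of empirical distributions in biased sampling models. *Annals of Statistics* 16, 1069–1112.

Hahn, J., K. Hirano, and D. Karlan (2011). Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics* 29, 96–108.

Harding, M., V. Singh, and K. Kandasamy (2026). Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894.

Heckman, J. and P. Todd (2009). A note on adapting propensity score matching and selection models to choice based samples. *Econometrics Journal* 12, S230–S234.

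John, F. and L. Nirenberg (1961). On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics* 14, 415–426.

Kipnis, C. and S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics* 104, 1–19.

Lee, H., M. Santana-Gijzen, and J. Weare (2026). Sampling with collective variables: Relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717.

Marinari, E. and G. Parisi (1992). Simulated tempering: A new Monte Carlo scheme. *Europhysics Letters* 19, 451–458.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 451–463.

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society* 97, 558–625.

Song, K. and Z. Yu (2022). Estimation and inference on treatment effects under treatment-based sampling designs. *Econometrics Journal* 25. arXiv:1707.02055.

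Sun, J., S. Boyd, L. Xiao, and P. Diaconis (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review* 48, 681–699.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Annals of Statistics* 13, 178–203.

# Supplemental Note

Write $\mathbf E^\circ f=\sum_{c\in R}p_c^\circ f_c$. We use two elementary facts.

First, applying a 1-Lipschitz map does not increase $\operatorname{Var}_S$, because the variance is half the mean squared distance between independent copies.

Second, by Assumption 2.1(ii), some set $U$ of covariate values has benchmark mass in $[1/3,2/3]$ within $R$. The function $\chi^U=(t\wedge1)(1_U-1_{U^c})$ is feasible in (2.2), so
$$K(t)\ge H(\chi^U)\ge\tfrac23(t\wedge1)\bar b. \tag{S.1}$$

## S1. Lower Bounds and Proof of Theorem 2.1

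The upper bound in Theorem 2.1(i) is Theorem 2.2, and $r_n^F\le r_n$ is immediate. For the lower bounds, fix a design and estimator satisfying (2.1).

The Bretagnolle–Huber inequality states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ (Tsybakov, 2009, Lemma 2.6). Since $\log(1/(4\alpha))>nt^2/4$, any two populations in the model satisfy
$$\mathrm{KL}\le nt^2/4\quad\Longrightarrow\quad|\tau_R-\tau_R'|\le2r. \tag{S.2}$$
Here KL is the divergence between the laws of the data. By the chain rule, it is the sum over $S$ of the one-draw divergence times the expected number of draws from $S$ under the first population.

**Outcome noise.** Take $p=p^\circ$ and $Y_0=0$. Compare $Y_1\sim N(0,\sigma_w^2)$ with $Y_1\sim N(\frac12\min\{b_w,t\sigma_w\},\sigma_w^2)$. Each draw has divergence at most $t^2/8$, so $N(t)\le4r$.

**Lemma S1.** *For every $\chi:\mathcal C\to[-1,1]$,*
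$$H(\chi)\le Cr\{1+v(\chi)/t\}.$$
*For a design with feedback, $v(\chi)^2=\max_S\operatorname{Var}_S(\chi)$. For an outcome-blind design, $v(\chi)^2=\sum_S\bar q_S\operatorname{Var}_S(\chi)$, where $\bar q\ge0$ does not depend on $\chi$ and $\sum_S\bar q_S\le1$.*

**Proof.** Let $\epsilon_c$ be independent fair signs, and put $g_c=(7+\epsilon_c)/6\in\{1,4/3\}$. Consider shares proportional to $p^\circ g$, with $Y_0=0$ and $Y_1=\tau_W$ for some $|\tau|\le b$.

For an outcome-blind design, let $nq_S^g$ be the expected number of draws from $S$. This number does not depend on $\tau$. Put $v_g^2=\sum_Sq_S^g\operatorname{Var}_S(\chi)$ and $\bar q=\mathbf E_gq^g$. With feedback, put $v_g=v(\chi)$. In both cases $\mathbf E_gv_g\le v(\chi)$.

Multiply the shares by $1+a\chi$, where $a=1/\{5(1+v_g/t)\}$. Condition 2 still holds, because $\frac43\cdot\frac{6/5}{4/5}=2$. Bounding KL by the chi-square divergence, a draw from $S$ has divergence at most
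$$\frac{a^2}{(1-a)^2}\cdot\frac43\operatorname{Var}_S(\chi).$$
The total is at most $nt^2/12$.

The parameter changes in absolute value by at least $\frac56a|\operatorname{Cov}_g(\tau,\chi)|$, where the covariance is under $p^\circ g$ conditioned on $R$. By (S.2),
$$|\operatorname{Cov}_g(\tau,\chi)|\le12r(1+v_g/t). \tag{S.3}$$

Let $R_w$ be the set of cells in $R$ with covariate value $w$. We have $(\mathbf E^\circ g)^2\operatorname{Cov}_g(\tau,\chi)=\sum_w\tau_wX_w$, where
$$X_w=\sum_{c\in R_w}\ \sum_{c'\in R\setminus R_w}p_c^\circ p_{c'}^\circ\,g_cg_{c'}(\chi_c-\chi_{c'}).$$
Choose $\tau_w=b_w\operatorname{sgn}X_w$ in (S.3) and average over $g$. This gives $\sum_wb_w\mathbf E_g|X_w|\le Cr\{1+v(\chi)/t\}$.

Let $\bar\chi_{-w}$ be the benchmark mean of $\chi$ on $R\setminus R_w$. For each of the at most two cells $c\in R_w$,
$$\mathbf E_g|X_w|\ge|\mathbf E_g[\epsilon_cX_w]|=\tfrac7{36}\{1-p^\circ(R_w)\}\,p_c^\circ|\chi_c-\bar\chi_{-w}|.$$
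Also $p^\circ(R_w)\le1/2$ and $\mathbf E^\circ\chi-\bar\chi_{-w}=\sum_{c\in R_w}p_c^\circ(\chi_c-\bar\chi_{-w})$. Therefore
$$\mathbf E^\circ\big[b\,|\chi-\mathbf E^\circ\chi|\big]\le Cr\{1+v(\chi)/t\}. \tag{S.4}$$

Put $\psi=|\chi-\mathbf E^\circ\chi|$. Then (S.4) also applies to $\psi-1$, and $v(\psi-1)\le v(\chi)$. The lemma follows from
$$H(\chi)\le\mathbf E^\circ[b\psi]+\bar b\,\mathbf E^\circ\psi\le2\mathbf E^\circ[b\psi]+\mathbf E^\circ\big[b\,|\psi-\mathbf E^\circ\psi|\big].\qquad\blacksquare$$

**From vectors to scalars.** Let $\Phi$ attain (2.2). Take a standard normal vector $\xi$ and an independent uniform angle $\vartheta$, and set $\chi_c=\cos(\langle\xi,\Phi_c\rangle+\vartheta)$. Since $\|\Phi_c-\Phi_{c'}\|\le2$,
$$\mathbf E|\chi_c-\chi_{c'}|=\tfrac4\pi\,\mathbf E\big|\sin\big(\tfrac12\langle\xi,\Phi_c-\Phi_{c'}\rangle\big)\big|\ge\|\Phi_c-\Phi_{c'}\|/C.$$
Thus $\mathbf EH(\chi)\ge K(t)/C$. Moreover $\operatorname{Var}_S(\chi)\le\operatorname{Var}_S\langle\xi,\Phi\rangle$, and the right side has mean at most $t^2$.

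For an outcome-blind design, $\mathbf Ev(\chi)\le t$. Lemma S1 gives $K(t)\le Cr$, which proves (i).

With feedback, $(\operatorname{Var}_S\langle\xi,\Phi\rangle)^{1/2}$ is a $t$-Lipschitz function of $\xi$ with mean at most $t$. Gaussian concentration gives $\mathbf Ev(\chi)\le t(1+\sqrt{2\log|\mathcal S|})$. Hence $K(t)\le Cr\sqrt{\log|\mathcal S|}$.

**A large stratum.** Let $S_0\subseteq R$ be a stratum of benchmark mass $\kappa$. Let $\psi_c$ be the distance from $\Phi_c$ to the benchmark mean of $\Phi$ on $S_0$. Lemma S1, applied to $\psi-1$ and to $\chi^U$, gives $H(\psi)\le Cr$ and $(t\wedge1)\bar b\le Cr$.

The mean of $\psi$ on $S_0$ is at most $t\wedge1$. Restricting $c'$ to $S_0$ in the definition of $H$ gives
$$H(\psi)\ge\kappa\{\mathbf E^\circ[b\psi]-(t\wedge1)\bar b\}.$$
Finally, $\|\Phi_c-\Phi_{c'}\|\le|\psi_c-\psi_{c'}|+2\psi_c$. So $K(t)\le H(\psi)+2\mathbf E^\circ[b\psi]\le Cr/\kappa$, which completes (ii). $\blacksquare$

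## S2. Proof of Theorem 2.2

The design is outcome-blind and respects the budget by construction. If $T=0$, then $t\ge1/(C\Gamma)$, and $|\tau_R|\le\Gamma\bar b\le C_\Gamma K(t)$ by (S.1). Assume $T\ge1$, so that $1/T\le C\Gamma^2t^2$. We first analyze one run without the budget limit.

*Step 1. The design shares.* The zero Gram matrix satisfies the variance constraints strictly. So multipliers exist, and whenever all $\|\Phi_c\|\le1$,
$$H(\Phi)\le K(t)+\sum_S\mu_S\{\operatorname{Var}_S(\Phi)-t^2\}.$$
Taking $\Phi=0$ gives $\sum_Sq_S\le1$. For real $\phi$ with $|\phi|\le1$, we obtain
$$H(\phi)\le K(t)\Big\{1+t^{-2}\sum_Sq_S\operatorname{Var}_S(\phi)\Big\}. \tag{S.5}$$

*Step 2. The Markov chain.* Work on the cells with $\omega_c>0$, and put $\nu_c=p_c\omega_c$. The total mass of $\nu$ is at most $1+\Gamma\le2\Gamma$. The transition operator $\Pi$ satisfies
$$\langle u,\Pi u'\rangle_\nu=\sum_{c\in R}p_cu_cu_c'+\sum_S\lambda_Sp(S)\,\mathbf E_p[u\mid S]\,\mathbf E_p[u'\mid S].$$
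It is therefore self-adjoint with spectrum in $[0,1]$. Its Dirichlet form is
$$\mathcal E(u)=\langle u,(I-\Pi)u\rangle_\nu=\sum_S\lambda_S\min_a\sum_{c\in S}p_c(u_c-a)^2\ge\Gamma^{-1}\sum_Sq_S\operatorname{Var}_S(u). \tag{S.6}$$

Let $\mathbf E_\nu$ denote integration over paths started from the unnormalized stationary measure $\nu$. The actual initial law is at most $\Gamma\gamma_c\nu_c$. So for every $Z\ge0$,
$$\mathbf EZ\le\Gamma\,\mathbf E_\nu[\gamma_{c_1}Z]\le\Gamma\,\mathbf E_\nu Z. \tag{S.7}$$

*Step 3. The cost.* We have $\sum_{c\text{ active}}\nu_c\ell_c\le2\Gamma+\Gamma$. By (S.7), the expected number of draws is at most $T+6\Gamma^2T\le7\Gamma^2T$. The run is thus abandoned with probability at most $1/12$.

*Step 4. The denominator.* Extend the chain beyond time $T$. Let $a=1/(24\Gamma^2)$, and let $I_j$ indicate the event $\sum_{i=j}^{j+T-1}\gamma_{c_i}<aT$. All indices $j\le T$ with $I_j=1$ lie in the window that starts at the first such index. Hence $\sum_{j\le T}\gamma_{c_j}I_j\le aT$. Stationarity and (S.7) give $P\{I_1=1\}\le2\Gamma^2a=1/12$.

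*Step 5. The numerator.* Write
$$\frac1T\sum_i\gamma_{c_i}(\Delta_i-\tau_R)=Z_1+Z_2+Z_3,\qquad Z_1=\frac1T\sum_i\gamma_{c_i}(\tau_{c_i}-\tau_R).$$
Here $Z_2$ and $Z_3$ collect the terms $\gamma_{c_i}(\Delta_i-\tau_{c_i})/T$ at active and inactive cells, respectively.

By (S.7), $\mathbf E|Z_3|\le\Gamma^2N(t)$. Given the path, the terms of $Z_2$ are independent and centered, so
$$\mathbf EZ_2^2\le\frac{2\Gamma}T\sum_{c\text{ active}}\frac{p_c\sigma_c^2}{\omega_c\ell_c}\le\frac{2\Gamma^2\bar\sigma^2}T\le C_\Gamma N(t)^2.$$

For $Z_1$, use conditional expectations under the stationary chain to define
$$\phi_c=\frac1T\sum_{i\le T}\mathbf E_\nu[\operatorname{sgn}Z_1\mid c_i=c],$$
and set $\phi_c=0$ where $\omega_c=0$. Then $|\phi|\le1$, and every function $h$ satisfies
$$\langle h,\phi\rangle_\nu=\mathbf E_\nu\Big[\operatorname{sgn}(Z_1)\,\frac1T\sum_ih(c_i)\Big]. \tag{S.8}$$

First take $h=(I-\Pi)\phi$. The spectral theorem and the bound $(1-x)^2\sum_{l\in\mathbf Z}x^{|l|}\le2(1-x)$ on $[0,1)$ give
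$$\mathbf E_\nu\Big(\frac1T\sum_ih(c_i)\Big)^2\le\frac{2\mathcal E(\phi)}T.$$
The Cauchy–Schwarz inequality in (S.8) now yields $\mathcal E(\phi)^2\le4\Gamma\mathcal E(\phi)/T$. So $\mathcal E(\phi)\le4\Gamma/T$.

Next take $h_c=\gamma_c(\tau_c-\tau_R)$ in (S.8). Together with (S.5) and (S.6), this gives
$$\mathbf E_\nu|Z_1|=\sum_{c,c'\in R}p_cp_{c'}\tau_c(\phi_c-\phi_{c'})\le\Gamma^2H(\phi)\le\Gamma^2K(t)\Big(1+\frac{4\Gamma^2}{Tt^2}\Big).$$
By (S.7), $\mathbf E|Z_1+Z_2+Z_3|\le C_\Gamma\rho(t)$.

*Step 6. The median.* By Markov's inequality and Steps 3–5, one run has error at most $C_\Gamma\rho(t)$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-B/8}\le\alpha$. $\blacksquare$

## S3. Proof of Theorem 3.1

For (i), a design with $k$ draws has at most $k$ waves, so $r_{n,k}\le r_k$. Rescaling $\Phi$ shows that $\rho(at)\le a\rho(t)$ for $a\ge1$. Now apply Theorem 2.1(i) at sample sizes $k$ and $n$.

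For (ii) and (iii), fix integers $J\ge1$ and $L\ge3$ and a variance $\sigma^2\in\{1,L\}$, all to be chosen at the end. The construction has a further size parameter $M$. Every $o(1)$ term refers to $M\to\infty$ with the other parameters fixed, and is uniform over designs.

### S3.1. The Strata

Let $\beta=1/(20n^2)$. Take a graph with $L$ parts of $M$ vertices each and no edges within a part. We require the following property.

> (G) Every set of $l\le3L$ vertices outside a given part has $(1+o(1))M\beta^l$ common neighbors in that part.

If edges between parts are present independently with probability $\beta$, then (G) holds with probability tending to one, by Chernoff's inequality and a union bound.

Let $\mathcal W$ be the set of cliques $w=(w_1,\dots,w_L)$ with one vertex in each part. A ***line*** consists of all cells, in both arms, whose cliques agree with a given clique outside one given part. The strata are the lines and the cells. Take $R=\mathcal C$, equal benchmark shares, $b\equiv1$ and $\sigma_w\equiv\sigma$.

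**Lemma S2.** *For large $M$, $K(t)\le\sqrt{6L}\,t$.*

**Proof.** We use a two-projection argument of the kind in Fannes, Nachtergaele and Werner (1992). Under the uniform law on $\mathcal W$, let $E_i$ be conditional expectation given all coordinates except $i$. Let $E_{ij}$ condition on all coordinates except $i$ and $j$. Put $Q_i=I-E_i$.

Fix the coordinates other than $i$ and $j$. By (G), their completions form a bipartite graph. Its sides, degrees and codegrees are $1+o(1)$ times $m$, $m\beta$ and $m\beta^2$, where $m=M\beta^{L-2}$. Two steps in this graph lead to each other vertex on the starting side with probability $(1+o(1))/m$.

The symmetric matrix $E_iE_jE_i-E_{ij}$ therefore has absolute row sums $o(1)$, and hence norm $o(1)$. It follows that
$$\zeta=\max_{i\ne j}\|(E_i-E_{ij})(E_j-E_{ij})\|=o(1).$$

Orthogonal projections satisfy $\|P+P'\|\le1+\|PP'\|$. So $Q_i+Q_j$ vanishes on the range of $E_{ij}$ and is at least $1-\zeta$ on the orthogonal complement. Squaring gives $Q_iQ_j+Q_jQ_i\succeq-\zeta(Q_i+Q_j)$. For $Q=\sum_iQ_i$ and large $M$, we get
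$$Q^2\succeq\{1-(L-1)\zeta\}Q\succeq Q/2.$$

The kernel of $Q$ consists of the constants. Indeed, given two cliques, (G) supplies a third whose vertices are adjacent to all their vertices in other parts. Either clique can then be changed into the third one coordinate at a time.

Thus $\operatorname{Var}(f)\le2\sum_i\|Q_if\|^2$ for every $f$ on $\mathcal W$, and each $\|Q_if\|^2$ is an average of variances on lines. Apply this to the average of a feasible $\Phi$ over the two arms. The variation between arms adds at most $t^2$. So $\Phi$ has total variance at most $3Lt^2$, and $H(\Phi)\le\sqrt{6L}\,t$. $\blacksquare$

Since $N(t)\le\sigma t\le\sqrt L\,t$, Theorem 2.2 gives
$$r_n\le C_\Gamma\sqrt{L\log(1/\alpha)/n}. \tag{S.9}$$

### S3.2. Two Random Populations

Give each vertex $a$ an independent ***mark*** $\eta_a$, uniform on $[-1,1]^J$. Put $s(w)=L^{-1/2}\sum_i\eta_{w_i}$. For $\theta\in\{-1,1\}$, $\delta=1/(3J)$ and $s\in\mathbf R^J$, define
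$$G_\theta(s)=\prod_{j=1}^J(1+\delta h_{j-1}h_j),\qquad h_0=\theta,\quad h_j=\sin s_j.$$
Under hypothesis $\theta$, the share of cell $(d,w)$ is proportional to $G_\theta(s(w))$. The outcomes are $Y_0=0$ and $Y_1\sim N(\sin s_J(w),\sigma^2)$. Since $\{(1+\delta)/(1-\delta)\}^J\le2$, Conditions 1 and 2 hold for every realization of the marks.

For fixed $w$, the variables $h_1,\dots,h_J$ are independent and symmetric. Their second moment is
$$m_2=\tfrac12\Big\{1-\Big(\frac{\sin(2/\sqrt L)}{2/\sqrt L}\Big)^L\Big\}\ge\tfrac12(1-e^{-2/3})\ge\tfrac15.$$
Integrating out $h_J,h_{J-1},\dots,h_1$ in turn gives $\mathbf EG_\theta=1$ and $\mathbf E[G_\theta h_J]=\theta(\delta m_2)^J$.

Two uniform cliques share a vertex with probability $o(1)$, and disjoint cliques have independent marks. Chebyshev's inequality therefore gives
$$\tau_R=\theta(\delta m_2)^J+o_P(1),\qquad(\delta m_2)^J\ge(15J)^{-J}. \tag{S.10}$$

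### S3.3. An Idealized Experiment

Fix a design with feedback, at most $n$ draws and $k$ waves, and condition on its randomization. Listing a stratum ***names*** the $L-1$ or $L$ vertices that define it. A draw from a line ***draws*** the remaining vertex.

For a line, let $s$ be $L^{-1/2}$ times the sum of its $L-1$ fixed marks. Let $\bar G_\theta(s)$ be the mean of $G_\theta(s+\eta/\sqrt L)$ over uniform $\eta$. Consider the following experiment.

- A vertex that is named before being drawn receives a uniform mark.
- A draw from a line selects a uniform cell of the line.
- The experiment stops if the drawn vertex has been named in this or an earlier wave, has been drawn before, or is adjacent to a vertex drawn in the same wave.
- Otherwise the drawn vertex receives a mark with density $G_\theta(s+\eta/\sqrt L)/\bar G_\theta(s)$ relative to the uniform law.

Outcomes are generated as before, and all remaining marks are uniform. By (G), the probability of stopping is at most $n^2\beta+o(1)=1/20+o(1)$.

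On histories that do not stop, the joint density of marks and data differs from the true density in only one respect. Each $\bar G_\theta(s)$ stands in place of the average of $G_\theta$ over the line.

There are at most $LM^{L-1}$ lines, each with order $M$ completions. By Hoeffding's inequality, the two averages agree up to a factor $1+o(1)$ on all lines, outside a set of marks of uniform probability $o(1)$. This set also has probability $o(1)$ in the idealized experiment, where the marks have density at most $2^n$. Hence, for each $\theta$,
$$\mathrm{TV}(\text{true data},\ \text{idealized data})\le1/20+o(1). \tag{S.11}$$

Before stopping, vertices drawn in the same wave are pairwise nonadjacent. **Every clique therefore contains at most $k$ drawn vertices.**

### S3.4. Coupling the Hypotheses

**Lemma S3.** *A mark with density proportional to $G_\theta(s+\eta/\sqrt L)$ can be generated from independent uniforms $u_1,\dots,u_J$ by*
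$$\eta_j=F_j(u_j;\,h_{j-1},s_j,\dots,s_J),\qquad h_0=\theta,\quad h_j=\sin(s_j+\eta_j/\sqrt L).$$
*The functions $F_j$ do not depend on $\theta$. In the arguments after the semicolon, they are $C_J/\sqrt L$-Lipschitz for the maximum norm, where $C_J\ge1$ depends only on $J$.*

**Proof.** Put $z=(h_{j-1},s_j,\dots,s_J)$. Given $\eta_1,\dots,\eta_{j-1}$, the density of $\eta_j$ at $y$ is proportional to $f(z,y/\sqrt L)$. Here $f(z,x)$ is the product of factors $j,\dots,J$ of $G_\theta$, with $j$th argument $s_j+x$, averaged over the later coordinates of the mark.

The function $f$ lies in $[2/3,3/2]$. Its first and second derivatives are bounded in terms of $J$ alone. So $\nabla_z\log f(z,y/\sqrt L)$ varies by $O(L^{-1/2})$ as $y$ ranges over $[-1,1]$.

Normalizing the density subtracts the mean of this gradient. The normalized density, and hence its distribution function, is therefore $O(L^{-1/2})$-Lipschitz in $z$. The density is bounded below, so the quantile function $F_j$ has the same property. $\blacksquare$

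Attach independent uniforms $u_{a,1},\dots,u_{a,J}$ to each vertex $a$, and use them under both hypotheses. Drawn vertices receive their marks through Lemma S3. All other vertices receive $2u_a-1$. Given the uniforms and a history that has not stopped, the marks are deterministic. Denote them by $\eta^+$ and $\eta^-$.

Put $e_0=2$, and for $j\ge1$ put
$$e_j=\frac k{\sqrt L}\max_{a\text{ drawn}}|\eta^+_{a,j}-\eta^-_{a,j}|,$$
with an empty maximum equal to zero. For any clique, or any subset of a clique, the two values of $s_j$ differ by at most $e_j$. Lemma S3 then gives
$$e_j\le\frac{C_Jk}L\max_{i\ge j-1}e_i,\qquad j=1,\dots,J.$$

Suppose that $C_Jk/L<1$, and write $\bar e_j=\max_{i\ge j}e_i$. Then $\bar e_j\le(C_Jk/L)\bar e_{j-1}$. This forces $\bar e_0=2$, and so
$$e_J\le2(C_Jk/L)^J.$$

Condition on the uniforms. Given the same history, the next stratum, the next cell and the stopping decision have the same law under both hypotheses. The outcome is either zero under both, or normal with variance $\sigma^2$ and means at most $e_J$ apart. By the chain rule, the divergence between the two idealized experiments is at most
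$$\frac{2n}{\sigma^2}\Big(\frac{C_Jk}L\Big)^{2J}. \tag{S.12}$$

### S3.5. Completion of the Proof

For (ii), take $\sigma^2=L$ and $L=\lceil4C_Jk(n/k)^{1/(2J+1)}\rceil$. For (iii), take $\sigma^2=1$ and $L=\lceil4C_Jk\,n^{1/(2J)}\rceil$. In both cases (S.12) is at most $1/8$.

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and (S.11) show that the true data laws under the two hypotheses are within $1/4+1/10+o(1)$ in total variation.

Suppose that (2.1) held with $r\le\frac12(15J)^{-J}$. By (S.10), the sign of $\hat\tau$ would recover $\theta$ with probability at least $7/8-o(1)$. That requires total variation at least $3/4-o(1)$, a contradiction for large $M$. Hence
$$r^F_{n,k}\ge\tfrac12(15J)^{-J}.$$

By (S.9), $r_n$ is at most a constant times $(k/n)^{J/(2J+1)}$ in case (ii), and at most a constant times $n^{1/(4J)}(k/n)^{1/2}$ in case (iii). Choosing $J\ge1/(4\varepsilon)$ completes the proof. $\blacksquare$

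## S4. Proof of Corollary 4.1

In case (i), the variance constraints are vacuous. Taking $\Phi=1_U-1_{U^c}$ gives $\frac23\bar b\le K(t)\le2\bar b$.

In the other cases $\mathcal C\in\mathcal S$, and we claim that $K(t)\asymp K_+$, where
$$K_+=\max\big\{\mathbf E^\circ[b\phi]:\ 0\le\phi\le1,\ \ \mathbf E^\circ\phi^2\le t^2,\ \ \max_S\operatorname{Var}_S(\phi)\le t^2\big\}.$$
If $\Phi$ is feasible in (2.2), then $\phi=\|\Phi-\mathbf E^\circ\Phi\|/2$ is feasible here, and so is the constant $t$. Thus $K(t)\le2K_++t\bar b\le3K_+$. Conversely, $\mathbf E^\circ[b\phi]\le H(\phi)+t\bar b\le CK(t)$ by (S.1). Below, $\bar\phi_w$ is the benchmark mean of $\phi$ given $W=w$.

**Case (ii).** Here $K_+$ is the support function, at $b$, of the intersection of an $L^\infty$ ball and an $L^2$ ball. By convex duality it equals the stated minimum.

**Case (iv).** The two-value strata give $|\bar\phi_w-\bar\phi_{w'}|\le2t$. Since $\mathbf E^\circ\phi\le t$, we get $\bar\phi\le3t$. Hence $t\bar b\le K_+\le3t\bar b$.

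**Case (iii).** We use the stopping argument of John and Nirenberg (1961). Halve intervals recursively, so that each child has at least one third of its parent's mass. The conditional means of $\bar\phi$ form a martingale. It starts at a value at most $t$, has jumps at most $2t$, and has remaining conditional variance at most $t^2$.

By Kolmogorov's inequality, from any node the martingale moves by more than $2t$ with probability at most $1/4$. At the first such time it has moved by at most $4t$. Iterating gives
$$P^\circ\{\bar\phi>(4j+3)t\}\le4^{-j-1},\qquad j\ge0.$$
The decreasing rearrangement of $\bar\phi$ is therefore at most $\min\{1,Ct\log(e/u)\}$. The rearrangement inequality gives the upper bound.

For the lower bound, take $b$ nonincreasing and let $\phi_w=\min\{1,\frac t3\log(eM/w)\}$. Given $i<W\le j$, the variable $\log(j/W)$ is stochastically smaller than a standard exponential variable. So $\operatorname{Var}_S(\phi)\le2t^2/9$ and $\mathbf E^\circ\phi^2\le5t^2/9$, and $\phi$ is feasible.

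The average of $\log(e/u)$ over $((w-1)/M,\,w/M)$ is at most $2\log(eM/w)$. By concavity of $\min\{1,\cdot\}$, $\mathbf E^\circ[b\phi]$ is at least one sixth of the stated integral. $\blacksquare$
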